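\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pfs}{{\noindent\bf Proof: }}
\newcommand{\pfe}{\hfill$\bullet$\medskip}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}

\begin{document}
\begin{frontmatter}

\title{\bf From Magnitude-Bounded to Rate-Bounded Disturbances: A Sharp Transfer Theorem for Leader-Follower Tracking of Integrator Chains with Relative Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when robustness of leader-follower tracking to magnitude-bounded disturbances implies robustness to disturbances that act on all agents and are bounded only in rate. The agents are chains of $n$ integrators with matched disturbances and unsaturated inputs. The sensing and communication network is arbitrary, provided that it depends on the agents' motion only through their relative motion. Suppose that some protocol keeps the error below $c+\gamma(W)$ under disturbances of magnitude $W$, and let $\Lambda=\liminf_{W\to\infty}\gamma(W)/W^{n+1}$. We show that the critical rate bound is $q^*=\frac12(K_n^{n+1}\Lambda)^{-1/n}$, where $K_n$ is a half-line Landau--Kolmogorov constant. For a known bound $q<q^*$, one local observer upgrades every such protocol to bounded-error tracking, using only the follower's own input. For $q>q^*$, there is a network that admits the gain $\gamma$ and in which no well-posed protocol achieves bounded-error tracking. Unknown rate bounds can be handled in all networks that admit the gain $\gamma$ if and only if $\Lambda=0$, and a fixed filter with $n+1$ states suffices for all linear gains. We also identify the stabilizable linear agents for which a linear gain always transfers.
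\end{abstract}

\end{frontmatter}

\section{Introduction}

In a leader-follower multi-agent system (MAS), the followers must reproduce the motion of a leader from local information. Much of the robustness theory for this task has a common form: if the disturbances have magnitude at most $W$, then the tracking error is at most $c+\gamma(W)$, where $c$ accounts for the initial condition. Results of this kind cover observer-based protocols~\cite{hong}, finite-time protocols~\cite{li} and time-varying directed graphs~\cite{shi}. They give no bound when the disturbances drift without limit.

Yan and Fang~\cite{yan} posed the problem in which every agent, the leader included, is disturbed and only the rates of the disturbances are bounded. They solved it for first- and second-order agents on a fixed undirected graph, with observers that use absolute positions, the leader's input and exchanged estimates. They pointed out that the earlier observers do not extend to this problem, and they left directed topologies, communication protocols and attacks for future work. Distributed sliding-mode differentiators have since achieved exact leader estimation at any order~\cite{dfd,ald1,ald2}, each for a particular network model. Distributed integral action rejects constant disturbances~\cite{and}, but it raises the order of the dynamics, and fixed-gain linear consensus of order three or more becomes unstable on large graphs whose algebraic connectivity tends to zero~\cite{teg}. For a single plant, integral action can be added under structural, stability or state-feedback hypotheses~\cite{jm,sp,sm}. All of these designs depend on the structure of the system at hand.

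We ask whether a new design is needed for each network. Does the inequality ``error $\le c+\gamma(W)$'' alone imply that rate-bounded disturbances can be rejected? We answer this for chains of $n$ integrators, over all networks that depend on the agents' motion only through their relative motion. Such networks may involve switching, delays, quantization, noise and corrupted messages. Let $K_n$ be the Landau--Kolmogorov constant of Section~\ref{sec:LK}, and put
\begin{align}\label{qstar}
\Lambda=\liminf_{W\to\infty}\frac{\gamma(W)}{W^{n+1}},\qquad
q^*=\frac12\left(K_n^{n+1}\Lambda\right)^{-1/n}\in[0,\infty].
\end{align}
Thus $q^*=1/(8\Lambda)$ for first-order agents and $q^*=1/\sqrt{96\Lambda}$ for second-order agents.

Our main result is that $q^*$ is the critical rate. For a known rate bound below $q^*$, one local observer upgrades every protocol of gain $\gamma$ in every network, with no additional measurement or message (Theorem~\ref{th:main}). Above $q^*$, some network admits the gain $\gamma$ and defeats every well-posed protocol (Theorem~\ref{th:conv}). The exponent $n+1$ is also exact in each individual network, once robustness to bounded vibrations is required (Theorem~\ref{th:equiv}). For unknown rate bounds the transfer holds in all networks exactly when $\Lambda=0$ (Theorem~\ref{th:unk}), and a filter with $n+1$ states suffices for any given power growth of $\gamma$ below $n+1$ (Theorem~\ref{th:fin}). For stabilizable linear agents $(A,B)$ with independent inputs, linear gains always transfer if and only if $\operatorname{Im}A\cap\operatorname{Im}B=\{0\}$ (Theorem~\ref{th:lin}).

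The design rests on one observation. A follower that tracks the leader must be applying, on average, the input that cancels its disturbance relative to the leader. The $n$-fold integral of its input is therefore a measurement of the integrated disturbance, with the tracking error as the noise. Reading a disturbance from the control signal is an old idea, found in the automatic reset of PI controllers and in the equivalent control method~\cite{utk}. We combine it with the nonlinear small-gain argument~\cite{jtp} and with robust exact differentiation~\cite{lev}. Optimal exact differentiators are due to Seeber and Haimovich~\cite{sh1,sh2}, and we claim no novelty for the differentiation accuracy used here. To our knowledge, the transfer theorem and its converse are new.

Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown rate bounds, and Section~\ref{sec:lin} treats general linear agents. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

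\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

For a vector, $|\cdot|$ is the maximum norm. For a signal, $\|\cdot\|_t$ is the essential supremum of this norm over $[0,t]$. We write $D=d/dt$ and $\sg{s}{\alpha}=|s|^\alpha\operatorname{sgn}s$. Differential equations hold almost everywhere (a.e.). We fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$.

\subsection{Networks and Protocols}

Agent $0$ is the leader, agents $1,\ldots,N$ are followers, and $x_i^{(n)}=u_i+f_i$ with $x_i\in\mathbb R$ and $n\ge1$. The tracking errors $e_i=x_i-x_0$ obey
\begin{align}\label{err}
e_i^{(n)}=u_i+g_i,\qquad g_i=f_i-f_0-u_0,\qquad i=1,\ldots,N.
\end{align}
We call $g$ the disturbance. Inputs and disturbances are measurable and locally essentially bounded.

Follower $i$ receives a signal $y_i$ and may send a message $m_i$. A \emph{network} is any set of tuples $(\theta,e,m,y)$, where $\theta$ is an initial state hidden from the followers and $e,m,y$ are signals on an interval $[0,T]$. The set must be closed under restriction to shorter intervals. It lists what the followers may receive, given their relative motion and their messages. The one restriction in this model is that the relation does not refer to $x_0$, $u$ or $g$ separately. In particular, absolute position sensors are not used.

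A \emph{protocol} gives each follower a causal rule that generates $(u_i,m_i)$ from $y_i$. The rule may be multivalued, as happens for differential equations with nonunique solutions. A \emph{run} is a collection of signals that satisfies~\eqref{err}, the network relation and the protocol on every compact interval $[0,T]$ in its domain. Its initial condition is $(\theta,e(0),\ldots,e^{(n-1)}(0))$. A protocol is \emph{well posed} if runs exist from all initial conditions and can always be continued to $[0,\infty)$, under any continuation of $g$ and any continuation of the noise or other uncertainty that the network permits.

Let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing. A protocol has \emph{gain} $\gamma$ if for each initial condition there is $c\ge0$ such that all runs from it satisfy
\begin{align}\label{gain}
\|e\|_t\le c+\gamma(\|g\|_t).
\end{align}
It has \emph{asymptotic gain} $\gamma$ if $\limsup_{t\to\infty}|e|\le\gamma(\limsup_{t\to\infty}|g|)$ on all runs on $[0,\infty)$ with bounded $g$. Input-to-state stability with gain $\gamma$ implies both properties.

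\subsection{The Landau--Kolmogorov Inequality}\label{sec:LK}

Let $\mathcal S$ be the set of $\mathcal C^n$ functions $p$ on $(-\infty,0]$ for which $p^{(n)}$ is Lipschitz, and let $Q(p)$ be that Lipschitz constant. If $p\in\mathcal S$ is bounded, then so are $\dot p,\ldots,p^{(n)}$, and
\[
K=K_n=\sup\big\{|p^{(n)}(0)|:\ p\in\mathcal S,\ \sup|p|\le1,\ Q(p)\le1\big\}
\]
is finite. One has $K_1=2$ and $K_2=24^{1/3}$; see~\cite{sc}. Scaling gives, for bounded $p\in\mathcal S$,
\begin{align}\label{LK}
|p^{(n)}(0)|\le K\,Q(p)^{\frac n{n+1}}\big(\sup|p|\big)^{\frac1{n+1}}.
\end{align}
We need a version that discounts the distant past, and a nearly extremal function of compact support.

\begin{lemma}\label{lem:disc}
For every $K'>K$ there is $\eta>0$ with the following property. If $Q>0$, $E\ge0$, $p\in\mathcal S$, $Q(p)\le Q$ and $|p(s)|\le E+\eta Q|s|^{n+1}$ for all $s\le0$, then $|p^{(n)}(0)|\le K'Q^{n/(n+1)}E^{1/(n+1)}$.
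\end{lemma}

\pfs By scaling amplitude and time we may take $Q=E=1$; the case $E=0$ follows as a limit. If the claim fails, there is a counterexample $p_k$ for each $\eta=1/k$. On every compact interval, $p_k$ and $p_k^{(n+1)}$ are uniformly bounded, and hence so are the intermediate derivatives. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $\mathcal C^n$. The limit has $\sup|p|\le1$, $Q(p)\le1$ and $|p^{(n)}(0)|\ge K'$, which contradicts the definition of $K$. \pfe

\begin{lemma}\label{lem:h}
For every $K''\in(0,K)$ there is a compactly supported $h:\mathbb R\to[-1,1]$ with Lipschitz $n$th derivative such that $|h^{(n+1)}|\le1$ a.e.\ on $(-\infty,0]$ and $h^{(n)}(0)>K''$.
\end{lemma}

\pfs Take $p\in\mathcal S$ with $\sup|p|\le1$, $Q(p)\le1$ and $p^{(n)}(0)>K''$, and let $\tilde p$ be its Taylor polynomial of degree $n$ at $0$. Put $h(s)=\chi(s/a)p(s)$ for $s\le0$ and $h(s)=\chi(as)\tilde p(s)$ for $s>0$. The derivatives of $p$ are bounded, so both required bounds hold with $1+o(1)$ in place of $1$ as $a\to\infty$. Divide $h$ by this factor and take $a$ large. \pfe

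\subsection{Assumptions}

\begin{assumption}\label{as:rate}
Each $g_i$ is $q$-Lipschitz for some $q>0$. No bound on its magnitude or initial value is given.
\end{assumption}

\begin{assumption}\label{as:base}
The network admits a well-posed protocol with gain $\gamma$, called the base protocol.
\end{assumption}

Assumption~\ref{as:rate} holds when $u_0,f_0,\ldots,f_N$ have bounded derivatives, as in~\cite{yan}.

\section{Tracking with a Known Rate Bound}\label{sec:known}

\subsection{Problem Formulation}

A protocol achieves \emph{bounded-error tracking at rate $q$} if $e$ is bounded on every run that satisfies Assumption~\ref{as:rate}. It achieves \emph{zero-error tracking at rate $q$} if, in addition, $e(t)\to0$ on all such runs defined on $[0,\infty)$. We seek such a protocol knowing only $n$, $q$ and $\gamma$. The network and the inner workings of the base protocol are unknown.

\subsection{Proposed Algorithm}

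Follower $i$ executes the base protocol without change. We denote the resulting command by $v_i$ and apply
\begin{align}\label{ctrl}
u_i=v_i-\hat g_i .
\end{align}
To obtain $\hat g_i$, the follower integrates its own input,
\begin{align}\label{z}
z_i^{(n)}=-u_i,
\end{align}
from zero initial conditions, and sets $z_i=0$ for $t<0$.

Fix $K'>K$, take $\eta$ from Lemma~\ref{lem:disc}, and let
\[
\rho(E)=K'(2q)^{\frac n{n+1}}E^{\frac1{n+1}}.
\]
For a bounded history $\zeta:(-\infty,0]\to\mathbb R$ and a candidate $p\in\mathcal S$, define the penalty
\begin{align}\label{pen}
J(\zeta,p)=\rho\Big(\sup_{s\le0}\big[|p(s)-\zeta(s)|-\eta q|s|^{n+1}\big]\Big)\quad\text{if }Q(p)\le q,
\end{align}
and $J(\zeta,p)=\infty$ otherwise. Choose update times $0=t_0<t_1<\cdots$, tending to infinity, with gaps at most some $\Delta<\infty$. The observer is
\begin{align}\label{obs}
\hat g_i(t)=F\big(z_i(t_k+\cdot)\big)\ \text{ for }t\in[t_k,t_{k+1}),\qquad
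F(\zeta)=\inf_{p\in\mathcal S}\big[p^{(n)}(0)+J(\zeta,p)\big].
\end{align}
The formula for $F$ is modeled on McShane's extension of H\"older functions~\cite{mcs}. Between updates, $\hat g$ is a constant that has already been computed. Hence the new protocol inherits well-posedness from the base protocol, one interval at a time.

\subsection{Stability Analysis}

Define the residual disturbance $w=g-\hat g$. The first lemma holds for any observer.

\begin{lemma}\label{lem:bar}
Under Assumption~\ref{as:base}, consider a run with the input~\eqref{ctrl}. Then $(e,v,m,y)$ is a run of the base protocol with disturbance $w$. Suppose further that there are $E>|e(0)|$ and $W$ such that $c+\gamma(W)<E$, and such that $\|e\|_t\le E$ implies $\|w\|_t\le W$. Then $\|e\|_t<E$ and $\|w\|_t\le W$ for all $t$.
\end{lemma}

\pfs We have $e^{(n)}=v+w$, the base protocol generates $(v,m)$ from $y$, and the network relation involves only $(\theta,e,m,y)$. This proves the first claim. If $|e|$ first reached $E$ at time $t$, then~\eqref{gain} would give $E\le c+\gamma(W)<E$. \pfe

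\begin{lemma}\label{lem:mcs}
Fix $\zeta$, and let $J\ge0$ be any penalty that is finite for some $p$ and satisfies
\begin{align}\label{compat}
|p_1^{(n)}(0)-p_2^{(n)}(0)|\le J(\zeta,p_1)+J(\zeta,p_2)\qquad\text{for all }p_1,p_2\in\mathcal S.
\end{align}
Then $|F(\zeta)-p^{(n)}(0)|\le J(\zeta,p)$ for all $p\in\mathcal S$. The penalty~\eqref{pen} has these properties.
\end{lemma}

\pfs By definition, $F(\zeta)\le p^{(n)}(0)+J(\zeta,p)$. By~\eqref{compat}, every term in the infimum is at least $p^{(n)}(0)-J(\zeta,p)$. This proves the estimate.

The penalty~\eqref{pen} is finite at $p=0$. If $p_1,p_2$ have finite penalties $\rho(E_1),\rho(E_2)$, then $Q(p_1-p_2)\le2q$ and $|p_1(s)-p_2(s)|\le E_1+E_2+2\eta q|s|^{n+1}$. Lemma~\ref{lem:disc} bounds the left side of~\eqref{compat} by $\rho(E_1+E_2)\le\rho(E_1)+\rho(E_2)$. \pfe

Now put $d_i=e_i+z_i$ for $t\ge0$, so that $d_i^{(n)}=g_i$. For $t<0$, define $d_i$ as its Taylor polynomial of degree $n$ at $0$ multiplied by $\chi(t/a)$. By the Leibniz rule, the $(n+1)$th derivative of this product is $O(1/a)$. For large $a$, therefore, $d_i^{(n)}$ is $q$-Lipschitz throughout. Set $e_i=d_i$ for $t<0$ and
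\[
c_0=\sup_{t\le0}|e(t)|<\infty.
\]
This constant depends only on $q$, $g(0)$ and the initial errors and their derivatives.

The candidate $p=d_i(t_k+\cdot)$ has $Q(p)\le q$ and $p^{(n)}(0)=g_i(t_k)$, and it differs from $z_i(t_k+\cdot)$ by $e_i(t_k+\cdot)$. Lemma~\ref{lem:mcs} gives, for $t\in[t_k,t_{k+1})$,
\begin{align}\label{west}
|w(t)|\le q(t_{k+1}-t_k)+\rho\Big(\sup_{s\le0}\big[|e(t_k+s)|-\eta q|s|^{n+1}\big]\Big)
\le q\Delta+\rho\big(\max\{c_0,\|e\|_t\}\big).
\end{align}

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{as:rate} and~\ref{as:base} hold with $q<q^*$. Choose $K'>K$ with $\Lambda K'^{\,n+1}(2q)^n<1$, and apply~\eqref{ctrl}--\eqref{obs}.
\begin{enumerate}
\item[(i)] The signals $e$ and $\hat g-g$ are bounded on every run.
\item[(ii)] Suppose also that the base protocol has asymptotic gain $\gamma$, that $t_{k+1}-t_k\to0$, and that $\gamma(W)\le\bar\Lambda W^{n+1}$ for all $W\ge0$, where $\bar\Lambda K'^{\,n+1}(2q)^n<1$. Then $e(t)\to0$ and $\hat g(t)-g(t)\to0$.
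\end{enumerate}
\end{theorem}

\pfs (i) There are $W_j\to\infty$ with
\[
\rho(\gamma(W_j))/W_j\to\big(\Lambda K'^{\,n+1}(2q)^n\big)^{1/(n+1)}<1.
\]
Put $E_j=c+c_0+1+\gamma(W_j)$. Since $\rho$ is subadditive, $q\Delta+\rho(E_j)\le W_j$ for large $j$. By~\eqref{west}, Lemma~\ref{lem:bar} applies to $(E_j,W_j)$.

(ii) Let $\bar E=\limsup|e|$ and $\bar W=\limsup|w|$, both finite by (i). Since $e$ is bounded, only a window of fixed length contributes to the supremum in~\eqref{west}. Hence $\bar W\le\rho(\bar E)$. The asymptotic gain gives $\bar E\le\bar\Lambda\bar W^{n+1}\le\bar\Lambda K'^{\,n+1}(2q)^n\bar E$. Thus $\bar E=0$, and then $\bar W=0$. \pfe

\begin{remark}
Because $w$ is bounded, every signal that the base protocol keeps bounded under bounded disturbances stays bounded. This applies, for example, to velocity errors and messages. Moreover, each follower estimates $f_i-f_0-u_0$ with bounded error although its observer communicates with no one. The base protocol carries this information through the agents' motion. \hfill$\bullet$
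\end{remark}

\subsection{Optimality Analysis}

The observer~\eqref{obs} discards all measurements, so one might expect other protocols to tolerate larger rates. In the worst case over networks, none does.

\begin{theorem}\label{th:conv}
Let $\gamma$ be given and let $q>q^*$. There is a network with finitely many followers that satisfies Assumption~\ref{as:base} and in which no well-posed protocol achieves bounded-error tracking at rate $q$.
\end{theorem}

\pfs Part a) constructs the network. Part b) shows that any protocol must become accurate while there is no noise, Part c) exploits this accuracy with a burst of noise, and Part d) repeats the burst over the followers in turn. Part e) produces an unbounded error.

{\em Part a):} Since $q>q^*$, there is a finite $\mu<\Lambda$ with $\mu K^{n+1}(2q)^n>1$. Put $\kappa=(\mu(2q)^n)^{1/(n+1)}$, so that $\kappa K>1$. Take $h$ from Lemma~\ref{lem:h} with $\kappa h^{(n)}(0)=1+2\delta$ for some $\delta>0$. Let $\beta=\kappa\sup|h^{(n)}|$, and choose $N\ge3$ with
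\begin{align}\label{N}
(1+\delta)^{N-2}\ge2/\delta.
\end{align}
Let $P=(D+1)^n-D^n$, an operator of order $n-1$. The network carries no messages, and its hidden state is a number $\theta\ge1$. Follower $i$ receives $y_i=e_i+\nu_i$. The noise $\nu_i$ has a locally Lipschitz $(n-1)$th derivative, and $\nu_i^{(l)}(0)=0$ for $l<n$. It is otherwise arbitrary subject to
\begin{align}\label{noise}
|\nu_i(t)|\le\mu M(t)^{n+1},\qquad|\nu_i^{(n)}(t)|\le\beta M(t)\ \text{ a.e.},
\end{align}
where, in this proof,
\[
w_i=e_i^{(n)}+Py_i,\qquad M(t)=\max\{\theta,\|w\|_t\}.
\]
This relation involves only $\theta$, $e$ and $y$, so it is a network.

The linear protocol $u_i=-Py_i$ is well posed, and it gives $w=g$ and $(D+1)^ny=g+\nu^{(n)}$. The impulse response of $(s+1)^{-n}$ has $L^1$ norm one. With $W=\|g\|_t$ and $M=\max\{\theta,W\}$, we obtain
\[
\|e\|_t\le\|y\|_t+\|\nu\|_t\le c_1+W+\beta M+\mu M^{n+1},
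\]
where $c_1$ depends on the initial condition. Since $\mu<\Lambda$, the right side is at most $c+\gamma(W)$ for a suitable $c$. So Assumption~\ref{as:base} holds.

{\em Part b):} Fix any well-posed protocol. Follower $i$ operates in the loop
\begin{align}\label{loop}
y_i^{(n)}=u_i+\varphi_i,\qquad\varphi_i=g_i+\nu_i^{(n)},
\end{align}
and cannot tell how $\varphi_i$ is split. These loops do not interact, except through the noise allowance~\eqref{noise}. Define the \emph{record}
\[
R(t)=\max\{\theta,\|w_1\|_t,\ldots,\|w_{N-1}\|_t\}\le M(t).
\]
A \emph{stage} is a run on a finite interval $[0,T]$ with the following properties: the errors start at rest at zero; $g$ is $q$-Lipschitz; $g_N=\nu_N=0$; the noise obeys~\eqref{noise} with $R$ in place of $M$; and the noise vanishes near $T$. By well-posedness, a stage can be extended with any $q$-Lipschitz continuation of $g$ and any noise within the bounds given by $R(T)$.

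We claim that some nested sequence of stages has $T\to\infty$ and $R(T)\to\infty$. Suppose, until the end of Part d), that none does.

Say that follower $j$ is \emph{settled at level $L$} at a stage if $|w_j|\le L$ a.e.\ after $T$ on every continuation of its loop with $\nu_j=0$ and $q$-Lipschitz $g_j$. This property does not involve $\theta$ or the other followers. It persists in every extension of the stage during which $\nu_j=0$.

Every stage has a noise-free extension at which followers $1,\ldots,N-1$ are all settled at twice the record of that extension. Otherwise, at every noise-free extension some follower has a noise-free continuation that more than doubles the record. We may continue the other followers without noise and make this step last at least one time unit. Repeating it gives a sequence of the excluded kind.

{\em Part c):} Consider a stage with record $R$ at which follower $j$ is settled at level $\delta R$. Put $\tau=R(\mu/(2q))^{1/(n+1)}$ and apply the burst
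\[
\nu_j(t)=\mu R^{n+1}h\big((t-t_*)/\tau\big),
\]
with $t_*$ so large that its support lies after $T$. The other followers receive no noise. By the choice of $\tau$,
\[
|\nu_j|\le\mu R^{n+1},\qquad|\nu_j^{(n)}|\le\beta R,\qquad\nu_j^{(n)}(t_*)=(1+2\delta)R,\qquad|\nu_j^{(n+1)}|\le2q\ \text{ on }[T,t_*].
\]
Let $g_j=g_j(T)-\frac12\nu_j^{(n)}$ on $[T,t_*]$ and keep $g_j$ constant afterwards. Then $g_j$ is $q$-Lipschitz. So is $\varphi_j=g_j(T)+\frac12\nu_j^{(n)}$ on $[T,t_*]$. (This splitting follows the lower bound for exact differentiators in~\cite[Proposition 3.3]{sh1}.)

On $[T,t_*]$, the pair $(y_j,u_j)$ is therefore also a noise-free continuation, with disturbance $\varphi_j$ and error $y_j$. In that continuation, the role of $w_j$ is played by $y_j^{(n)}+Py_j=w_j+\nu_j^{(n)}$. As follower $j$ is settled,
\[
|w_j+\nu_j^{(n)}|\le\delta R\quad\text{a.e.\ on }[T,t_*].
\]
Since $\nu_j^{(n)}$ is continuous, $\|w_j\|_{t_*}\ge(1+\delta)R$. After the burst ends, we have a stage with record at least $(1+\delta)R$.

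{\em Part d):} Start with $\theta=1$. Part b) gives a stage without any noise at which followers $1,\ldots,N-1$ are settled at some level $L$. The same signals form a stage for every $\theta$, so we may replace $\theta$ by $\max\{1,L/\delta\}$. Each of these followers is now settled at $\delta$ times the record, and remains so until its first burst.

Proceed in rounds of at least one time unit, visiting followers $1,\ldots,N-1$ cyclically. Each round consists of a burst from Part c), followed by a noise-free extension from Part b). Let $R_k$ be the record after round $k$. We verify by induction that Part c) always applies, so that $R_{k+1}\ge(1+\delta)R_k$. It applies in the first $N-1$ rounds by the choice of $\theta$. The follower visited in round $k$ is settled at level $2R_k$ at the end of that round, and it receives no noise until round $k+N-1$. That round starts with the record $R_{k+N-2}$, and~\eqref{N} gives
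\[
\delta R_{k+N-2}\ge\delta(1+\delta)^{N-2}R_k\ge2R_k.
\]
So Part c) applies again. Hence $R_k\to\infty$, contrary to the supposition. The claim is proved.

{\em Part e):} We now have a run on $[0,\infty)$ with $R(t)\to\infty$ and $g_N=\nu_N=0$. Let $\bar\nu$ be a sum of smooth bumps with disjoint supports in $(0,\infty)$. The $k$th bump has height $k$ and starts after $\mu R(t)^{n+1}$ exceeds $k$. It is made so wide that its $n$th and $(n+1)$th derivatives are at most $\min\{\beta,q\}$ in magnitude.

Replace the data of follower $N$ by $\nu_N=\pm\bar\nu$ and $g_N=\mp\bar\nu^{(n)}$. This leaves $\varphi_N=0$ in~\eqref{loop}, so we can keep $y_N$ and $u_N$. The record does not involve follower $N$, so~\eqref{noise} still holds for all followers. We obtain two runs that satisfy Assumption~\ref{as:rate}, with $e_N=y_N\mp\bar\nu$. At least one of these errors is unbounded. \pfe

The network in Theorem~\ref{th:conv} is built for the purpose. The next result shows that the exponent $n+1$ is intrinsic to every network. Call $b$ a \emph{vibration} if $b^{(n-1)}$ is locally Lipschitz and $b^{(l)}(0)=0$ for $l<n$. The disturbance $b^{(n)}$ displaces the errors by $b$.

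\begin{theorem}\label{th:equiv}
For any fixed network, the following are equivalent.
\begin{enumerate}
\item[(a)] There are a well-posed protocol and a constant $C$ such that $\|e\|_t\le c+C(\|w\|_t^{n+1}+\|b\|_t)$ whenever $g=w+b^{(n)}$ with $b$ a vibration.
\item[(b)] There are a well-posed protocol and constants $q>0$ and $C$ such that $\|e\|_t\le c+C\|b\|_t$ whenever $g=r+b^{(n)}$ with $r$ $q$-Lipschitz and $b$ a vibration.
\end{enumerate}
Here $c$ depends only on the initial condition and, in (b), on $r(0)$.
\end{theorem}

\pfs Assume (a) and add the observer~\eqref{obs}. The derivation of~\eqref{west}, with $d=e-b+z$, gives $\|r-\hat g\|_t\le q\Delta+\rho(c_0+\|e\|_t+\|b\|_t)$. The base protocol sees the disturbance $(r-\hat g)+b^{(n)}$. Using $(x+y)^{n+1}\le2^n(x^{n+1}+y^{n+1})$, we get
\[
\|e\|_t\le c+2^nC(q\Delta)^{n+1}+CK'^{\,n+1}(4q)^n\big(c_0+\|e\|_t+\|b\|_t\big)+C\|b\|_t.
\]
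Choosing $q$ with $CK'^{\,n+1}(4q)^n\le\frac12$ yields (b).

Assume (b). Take a smooth $\psi$ supported in $(0,1)$ with $\int\psi=1$ and $\int s^l\psi(s)\,ds=0$ for $1\le l<n$. Then
\[
\Psi(s)=\frac1{(n-1)!}\Big[s^{n-1}-\int_0^s(s-\tau)^{n-1}\psi(\tau)\,d\tau\Big],\qquad s\ge0,
\]
vanishes for $s\ge1$. Consider a run on $[0,t]$ with $g=w+b^{(n)}$. If $W=\|w\|_t=0$, apply (b) with $r=0$. Otherwise extend $w$ and $\Psi$ by zero, and put $T=W\int|\dot\psi|/q$ and $r=T^{-1}\psi(\cdot/T)*w$. Then $r(0)=0$ and $r$ is $q$-Lipschitz. The $n$-fold integral of $w-r$ is the vibration $\tilde b=T^{n-1}\Psi(\cdot/T)*w$. It satisfies $\|\tilde b\|_t\le T^nW\int|\Psi|$, which is a fixed multiple of $W^{n+1}$. Applying (b) to $g=r+(b+\tilde b)^{(n)}$ gives (a) for the same protocol. \pfe

\section{Tracking with an Unknown Rate Bound}\label{sec:unknown}

The protocols in~\cite{yan} do not use the value of $q$. This section imposes the same requirement. We first give the exact condition and then a finite-dimensional observer.

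\begin{theorem}\label{th:unk}
For a given $\gamma$, the following are equivalent: (a) $\Lambda=0$; (b) every network satisfying Assumption~\ref{as:base} admits a well-posed protocol that achieves bounded-error tracking at all rates $q>0$. In that case, the protocol can be taken in the form~\eqref{ctrl}, \eqref{z}, \eqref{obs}, with a penalty that depends only on $n$ and $\gamma$.
\end{theorem}

\pfs If $\Lambda>0$, then $q^*<\infty$, and (b) fails by Theorem~\ref{th:conv}.

Let $\Lambda=0$. Choose $W_j>0$ such that $E_j=(W_j/(2j))^{n+1}$ increases strictly to infinity and $\gamma(W_j)\le E_j/2$. Set $E_0=0$ and $\omega(0)=0$, and define
\[
\omega(E)=jE^{\frac1{n+1}}\ \text{ for }E_{j-1}<E\le E_j,\qquad
\omega^*(Q)=\sup_{E\ge0}\Big[2KQ^{\frac n{n+1}}E^{\frac1{n+1}}-\omega(E)\Big].
\]
Both functions are nonnegative and nondecreasing. The second is finite because $\omega(E)/E^{1/(n+1)}\to\infty$. Use the penalty
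\[
J(\zeta,p)=\omega^*(Q(p))+\omega\big(\sup|p-\zeta|\big),\qquad\omega(\infty)=\infty,
\]
which is finite at $p=0$. Given $p_1,p_2$ of finite penalty, let $Q=\max_lQ(p_l)$ and $E=\max_l\sup|p_l-\zeta|$. By~\eqref{LK},
\[
|p_1^{(n)}(0)-p_2^{(n)}(0)|\le K(2Q)^{\frac n{n+1}}(2E)^{\frac1{n+1}}\le\omega^*(Q)+\omega(E)\le J(\zeta,p_1)+J(\zeta,p_2).
\]
Thus Lemma~\ref{lem:mcs} applies. For the true rate bound $q$, the candidate used in~\eqref{west} gives
\[
\|w\|_t\le q\Delta+\omega^*(q)+\omega\big(\max\{c_0,\|e\|_t\}\big).
\]
Since $\omega(E_j)=W_j/2$ and $\gamma(W_j)\le E_j/2$, Lemma~\ref{lem:bar} applies to $(E_j,W_j)$ for large $j$. \pfe

The observer~\eqref{obs} stores the input history. For gains of lower power growth, a homogeneous filter can replace it. Fix $\varepsilon\in(0,\frac1{n+1})$ and put $\alpha_l=1-l\varepsilon$. As $\varepsilon$ varies, $1/\alpha_n$ covers the interval $(1,n+1)$. Follower $i$ applies~\eqref{ctrl} with
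\begin{subequations}\label{fin}
\begin{align}
\dot\sigma_{i,l}&=\sigma_{i,l+1}-k_l\sg{\sigma_{i,0}}{\alpha_{l+1}},\qquad 0\le l\le n-2,\\
\dot\sigma_{i,n-1}&=v_i-k_{n-1}\sg{\sigma_{i,0}}{\alpha_n},\\
\dot{\hat g}_i&=-k_n\sg{\sigma_{i,0}}{\alpha_{n+1}}.
\end{align}
\end{subequations}
The gains are any for which the origin of
\begin{align}\label{nom}
\dot\xi_l=\xi_{l+1}-k_l\sg{\xi_0}{\alpha_{l+1}}\quad(0\le l<n),\qquad\dot\xi_n=-k_n\sg{\xi_0}{\alpha_{n+1}}
\end{align}
is globally asymptotically stable. Such gains exist for every $n$ and every $\varepsilon$ in this range~\cite{czm}, and they depend on nothing else. For $n=1$, all positive gains qualify, by LaSalle's principle with the function $k_1|\xi_0|^{1+\alpha_2}/(1+\alpha_2)+\xi_1^2/2$.

\begin{theorem}\label{th:fin}
Suppose that Assumptions~\ref{as:rate} and~\ref{as:base} hold, with any $q>0$ and with $\liminf_{W\to\infty}\gamma(W)/W^{1/\alpha_n}=0$. Under~\eqref{ctrl} and~\eqref{fin}, the signals $e$ and $\hat g-g$ are bounded on every run. In particular, one fixed filter serves all base protocols with a linear gain.
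\end{theorem}

\pfs Fix $i$, and set $\xi_l=\sigma_{i,l}-e_i^{(l)}$ for $l<n$ and $\xi_n=-w_i$. Since $e_i^{(n)}=v_i+w_i$,
\begin{align}\label{pert}
\dot\xi_l=\xi_{l+1}-k_l\sg{\xi_0+e_i}{\alpha_{l+1}}\quad(0\le l<n),\qquad
\dot\xi_n=-k_n\sg{\xi_0+e_i}{\alpha_{n+1}}-\dot g_i.
\end{align}
We use the standard robustness argument for homogeneous systems. The right side of~\eqref{pert} is continuous. It is homogeneous of degree $-\varepsilon$ when $\xi_l$, $e_i$ and $\dot g_i$ have the positive weights $\alpha_l$, $1$ and $\alpha_{n+1}$. By Rosier's theorem~\cite{ros}, system~\eqref{nom} has a positive definite $\mathcal C^1$ Lyapunov function $V$ that is homogeneous of some degree $a>0$ and has a negative definite derivative.

The set $\{V=1\}$ is compact. Hence there is $\delta>0$ such that, on this set, $\dot V<0$ along~\eqref{pert} whenever $|e_i|\le\delta$ and $|\dot g_i|^{1/\alpha_{n+1}}\le\delta$. By scaling, $\dot V<0$ whenever $\delta V^{1/a}\ge\max\{|e_i|,q^{1/\alpha_{n+1}}\}$. Therefore
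\[
V(\xi(t))^{1/a}\le\max\big\{V(\xi(0))^{1/a},\ \|e\|_t/\delta,\ q^{1/\alpha_{n+1}}/\delta\big\}.
\]
By homogeneity, $|\xi_n|$ is at most a constant times $V^{\alpha_n/a}$. So $\|w\|_t\le c_2+C\|e\|_t^{\alpha_n}$ for constants $c_2$ and $C>0$ independent of $t$. Take $W_j\to\infty$ with $\gamma(W_j)/W_j^{1/\alpha_n}\to0$, and put $E_j=(W_j/(2C))^{1/\alpha_n}$. Lemma~\ref{lem:bar} applies for large $j$. \pfe

The filter needs no tuning to the graph because its gain from $e$ to $w$ is sublinear. At large amplitudes it satisfies the small-gain condition against every linear gain, however large.

\section{General Linear Agents}\label{sec:lin}

Now let $\dot x_i=Ax_i+B(u_i+f_i)$, so that~\eqref{err} becomes $\dot e_i=Ae_i+B(u_i+g_i)$. Networks, protocols and gains are defined as before.

\begin{theorem}\label{th:lin}
Let $(A,B)$ be stabilizable and let $B$ have full column rank.
\begin{enumerate}
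\item[(i)] If $\operatorname{Im}A\cap\operatorname{Im}B=\{0\}$, then every network that admits a well-posed protocol with a linear gain also admits one that achieves bounded-error tracking at all rates.
\item[(ii)] Otherwise, some network admits a well-posed protocol with a linear gain, but no well-posed protocol in it achieves bounded-error tracking at any rate $q>0$.
\end{enumerate}
\end{theorem}

\pfs (i) There is a matrix $S$ with $SA=0$ and $SB=I$, so $D(Se_i)=u_i+g_i$. The base protocol has a linear gain from the disturbance to the signals $Se_i$. Apply the observer of Theorem~\ref{th:unk}, with $n=1$, to each input coordinate. Its proof, with $Se_i$ in place of $e_i$, shows that $w$ is bounded. Then $e$ is bounded by~\eqref{gain}.

(ii) Choose $\bar e,\bar g$ with $A\bar e=-B\bar g\ne0$, and a row vector $\ell$ with $\ell\bar e=1$. Consider one follower with the sensor
\[
\dot r=-r+\ell e,\qquad y=e-\bar er+\nu,\qquad|\nu|\le1,\qquad\theta=r(0).
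\]
The system with state $(e,r)$ is stabilizable, since the added mode is stable. An unobservable eigenvector with eigenvalue $s$ would satisfy $e=\bar er$ with $r\ne0$, $(s+1)r=r$ and $A\bar e=s\bar e$. These relations force $A\bar e=0$, so the system is observable. A stabilizing linear output feedback therefore exists, and it has a linear gain.

By stabilizability, $[A\ B]$ has full row rank, so $Ae'+Bg'=\bar e$ for some $e',g'$. Given any well-posed protocol, take a run with $g=0$ and $\nu=0$, and add to $(e,g,r,\nu)$ the signals
\[
\delta\,\big(t\bar e+e',\ \ t\bar g+g',\ \ t-1+\ell e',\ \ -e'-(1-\ell e')\bar e\big).
\]
Substitution shows that all equations still hold with the same $y$ and $u$. For small $\delta>0$, the new noise is permitted and the new disturbance is $q$-Lipschitz. The two errors differ by an unbounded signal, so one of them is unbounded. \pfe

\section{Illustrative Examples}\label{sec:ex}

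The examples below are analytical. Let $a_{ij}\ge0$ be the weight with which follower $i$ senses agent $j\in\{0,\ldots,N\}$, and write $(He)_i=\sum_ja_{ij}(x_i-x_j)$.

{\em Switching directed graphs.} Let $n=1$, and let the weights be bounded and piecewise continuous in time. Suppose that there are $T,\delta>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ connect every follower to the leader. Then $\dot e=-H(t)e$ is uniformly exponentially stable~\cite{mor}. So $v=-H(t)e+\nu$, with noise $\nu$ of a fixed bound, has a linear gain. Theorem~\ref{th:fin} with $\varepsilon=1/3$ shows that
\[
u_i=v_i-\hat g_i,\qquad\dot\sigma_i=v_i-\sg{\sigma_i}{2/3},\qquad\dot{\hat g}_i=-\sg{\sigma_i}{1/3}
\]
achieves bounded-error tracking at every rate on every such network. It uses no messages and no knowledge of the network.

{\em Second-order agents without velocity sensors.} Let $n=2$ and let $H$ be symmetric positive definite, as in~\cite{yan}. The protocol $v=-\frac{2s+1}{s+1}He$ gives the Hurwitz polynomials $s^3+s^2+2\lambda s+\lambda$, where $\lambda$ ranges over the eigenvalues of $H$. It therefore has a linear gain. Adding~\eqref{fin} yields one four-state controller that keeps the position and velocity errors bounded on all such graphs and at all rates, from relative positions alone.

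No fixed rational controller $u=-C(s)He$ can do this. To keep the error bounded under ramps, $C$ needs a pole at zero, say $C(s)\sim a/s^l$ with $l\ge1$. For small $\lambda$, the function $s^2+\lambda C(s)$ then has zeros asymptotic to the $(l+2)$th roots of $-\lambda a$, and one of these lies in the open right half-plane. This is the fragility described in~\cite{teg}.

{\em Zero-error tracking.} Let $n=1$, and take a fixed directed graph in which every follower is connected to the leader. Then $\pi=H^{-1}\mathbf 1$ has positive entries. Use $v_i=-k\sg{(He)_i}{1/2}$ with $k>0$, and put $V=\max_i|e_i|/\pi_i$. If $e_i=V\pi_i$, then $(He)_i\ge V(H\pi)_i=V$, so $\dot e_i\le-k\sqrt V+|g|$. The case $e_i=-V\pi_i$ is symmetric. Hence the protocol has gain and asymptotic gain $\gamma(W)=|\pi|W^2/k^2$. Theorem~\ref{th:main}(ii), with $K'$ close to $2$ and vanishing update gaps, gives zero-error tracking whenever $k^2>8q|\pi|$.

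{\em A sensor with a finite critical rate.} One follower receives $(e,\ldots,e^{(n-1)})$ at times $0=s_0<s_1<\cdots$, and the reports slow down with distance:
\[
s_{k+1}-s_k=T_0Y_k^{1/(n+1)},\qquad Y_k=1+|e(s_k)|.
\]
After each report, steer the undisturbed error to rest at zero within time $T_0$, keeping its magnitude at most $Y_k$. Its Taylor polynomial times a fast cutoff is such a trajectory. If $|g|\le W$, Young's inequality gives
\[
Y_{k+1}\le1+\frac{WT_0^n}{n!}Y_k^{\frac n{n+1}}\le1+\frac n{n+1}Y_k+\frac1{n+1}\Big(\frac{WT_0^n}{n!}\Big)^{n+1}.
\]
So all $Y_k$ are at most $\max\{Y_0,\,n+1+(WT_0^n/n!)^{n+1}\}$, and between reports $|e|$ is at most twice this number. The protocol thus has gain $2(WT_0^n/n!)^{n+1}$, and Theorem~\ref{th:main} gives bounded-error tracking at all small rates.

On the other hand, the input between two reports cannot react to the choice $\dot g=\pm q$. One of the two signs gives $|e(s_{k+1})|\ge qT_0^{n+1}Y_k/(n+1)!$. If $q\ge(n+1)!/T_0^{n+1}$, the error can therefore be made to grow by at least one at every report, under any well-posed protocol.

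\section{Conclusion}\label{sec:con}

For integrator chains with relative sensing, we have reduced tracking under rate-bounded disturbances to tracking under magnitude-bounded ones. A gain $\gamma$ for the latter guarantees a solution of the former at every rate below $q^*$, through an observer driven only by each follower's input. It guarantees nothing above $q^*$. In particular, every protocol with a linear gain can be upgraded by one fixed filter, without knowledge of the graph or of the rate bound.

The boundary case $q=q^*$ is not decided here, and the condition for zero-error tracking is proved only to be sufficient. It also remains open whether a finite-dimensional observer can handle every rate below $q^*$, and what the critical rate is when the number of followers is fixed in advance.

\end{document}
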